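# Interacting Submodular Groupings under Block-Specific k-Systems: An Asymptotically Optimal Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the grouping of a ground set into $m$ blocks so as to maximize a mixture of four terms: the worst and average values of a block under a monotone submodular function, and the worst and average values of the union of two blocks. Cotter et al. (2018) gave a bi-criterion guarantee for this problem, which does not bound the objective itself. We give a deterministic polynomial-time approximation of the whole objective when each block has its own $k$-system constraint and each element may be used at most a prescribed number of times. The factor is $2k+O(k^{2/3})$, or $k+O(k^{2/3})$ without the pairwise terms. For block-specific matroids, these factors are $23.32$ and $11.66$. Both leading constants are optimal for general $k$-systems: polynomially many oracle queries cannot achieve any factor below $2k-1$ and $k$, respectively.

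## 1. Introduction

When features are distributed among the members of an ensemble, or data among machines, each group should be informative and no two groups should be redundant. Cotter et al. (2018) model this by scoring a grouping $\pi=(A_1,\dots,A_m)$ of a ground set $V$ with $F(\pi)=Q(\pi)+D(\pi)$, where

$$
\begin{aligned}
Q(\pi)&=\lambda_1\min_i f(A_i)+\frac{\lambda_2}{m}\sum_i f(A_i),\\
D(\pi)&=\lambda_3\min_{i<j}F_{i,j}(A_i,A_j)+\frac{\lambda_4}{\binom m2}\sum_{i<j}F_{i,j}(A_i,A_j).
\end{aligned}
\tag{1}
$$

Here $f$ is monotone submodular, the weights are non-negative, and $F_{i,j}$ is an interaction such as $f(A_i\cup A_j)$. Each block has its own matroid constraints. We call the terms of $Q$ *quality terms* and those of $D$ *diversity terms*.

The minima make $F$ non-submodular. Theorem 1 of Cotter et al. handles them by saturation, in the tradition of Krause et al. (2008). It treats $F$ as a minimum of many monotone submodular functions and guarantees that *a fraction of them* reach a fraction of the optimum. Since $F$ is the smallest of these functions, this gives no positive lower bound on $F$. For an arbitrary family of submodular functions, some such relaxation is necessary unless P = NP (Krause et al., 2008).

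We show that Eq. (1) needs no such relaxation. Suppose that each block has its own $k$-system constraint (for example, an intersection of $k$ matroids), that each element has a capacity, and that $F_{i,j}(A_i,A_j)=f(A_i\cup A_j)$. Define

$$
\rho_k=\left(\frac{k+1}{\sqrt k}+\sqrt{1+k^{1/3}}\right)^2=k+O(k^{2/3}),\qquad \rho_1=6+4\sqrt2<11.66 .
$$

1. We find a feasible grouping with $F(\pi)\ge\frac{1-\varepsilon}{2\rho_k}\mathrm{OPT}$. The factor $2$ is lost only on the diversity terms (Theorem 1).
2. For general $k$-systems, no algorithm making polynomially many queries beats the factor $2k-1$, or $k$ without diversity terms (Theorem 2).

Thus, to leading order in $k$, protecting the worst of $m$ competing blocks costs no more than optimizing a single block, while protecting the worst pair costs twice as much.

**Previous work.** Wei et al. (2015) introduced mixed robust/average submodular partitioning without interactions. Wang et al. (2021) approximate the first term of Eq. (1) when all blocks share one constraint. For that term, Boehmer (2026) obtains ratio $0.4$ without constraints. Under $k$ shared matroids, he obtains an $O(k)$-estimate of the optimal value that does not construct a solution.

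If block $i$ is merely confined to a subset of $V$ and the blocks are disjoint, the first term is the restricted submodular Santa Claus problem. Bamas et al. (2021) gave a randomized $O(\log\log n)$-approximation for it. A recent preprint (arXiv:2612.27203) uses their reduction to obtain a constant factor in expected polynomial time. This problem is a special case of ours with $k=1$, for which we obtain $11.66$ deterministically. For additive $f$, the factor $4+\varepsilon$ is known (Davies et al., 2020). We know of no earlier constant-factor approximation of Eq. (1) under block-specific matroids.

**Techniques and their sources.** Our algorithm is an ascending auction. We take the separation of large and small elements from Bansal & Sviridenko (2006), and use marginal gains as additive weights as in Bamas et al. (2021). Large elements are sold as in the matching auction of Demange et al. (1986). Paying for evictions through a multiplicative margin is familiar from streaming algorithms (Chakrabarti & Kale, 2015), and deriving prices from a reference allocation is familiar from posted-price mechanisms (Feldman et al., 2015).

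The central new step is Lemma 4. A single inequality bounds both the price increases left by abandoned bids and the damage that the auction does to a good average-case solution.

## 2. Constraints and Cross-Block Interactions

Let $n=|V|$ and $m\ge2$. Throughout, $f:2^V\to\mathbb R_+$ is monotone and submodular with $f(\emptyset)=0$. We write $f(v\mid S)=f(S+v)-f(S)$, and $w(S)=\sum_{v\in S}w(v)$ for a vector $w$. Functions and constraints are given by value and independence oracles. Running times count oracle calls and arithmetic operations. Table 1 collects the notation, and all proofs are in Appendix A.

### 2.1. Constraints

Let $k\ge1$ be an integer. A nonempty down-closed family $\mathcal I\subseteq2^V$ is a *$k$-system* if, within every subset of $V$, the sizes of any two maximal independent sets differ by a factor of at most $k$. Matroids are $1$-systems, and intersections of $k$ matroids are $k$-systems.

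Block $i$ has a $k$-system $\mathcal I_i$, and element $v$ has a capacity $\kappa_v\in[m]$. A grouping is *feasible* if $A_i\in\mathcal I_i$ for every $i$ and each $v$ lies in at most $\kappa_v$ blocks. A *packing* is a feasible grouping with disjoint blocks. Elements may be left unused, and Proposition 1 shows that this cannot be avoided in general.

### 2.2. Interactions

We only need every feasible grouping to satisfy

$$
\tfrac12\big(f(A_i)+f(A_j)\big)\le F_{i,j}(A_i,A_j)\le f(A_i)+f(A_j)\qquad(i<j).
\tag{2}
$$

The union interaction $f(A_i\cup A_j)$ always satisfies Eq. (2). The symmetric difference interaction $f(A_i\triangle A_j)$ satisfies it when all capacities are $1$.

### 2.3. An Expanded Ground Set

Replace each $v$ by $\kappa_v$ copies, and evaluate a set of copies by applying $f$ to its projection onto $V$. This function is monotone and submodular. Call a set independent for block $i$ if it has at most one copy of each element and its projection is in $\mathcal I_i$.

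A maximal independent subset of a set of copies projects bijectively onto a maximal independent subset of its projection, so these families are $k$-systems. Packings of the copies project to feasible groupings, and every feasible grouping arises in this way. The new ground set has size at most $nm$. We therefore describe the algorithm for unit capacities.

## 3. Non-Robust Optimization

Suppose that a set $S$ is built one element at a time, and let $w(v)$ be the marginal gain of $v$ at its insertion. Monotonicity and submodularity give

$$
w(S)=f(S),\qquad 0\le w(v)\le f(v),\qquad w(X)\le f(X)\quad\text{for all }X\subseteq S.
\tag{3}
$$

We use two greedy procedures. Both analyses are adaptations of Fisher et al. (1978).

The first, $\mathrm{GREEDY}(g,a,p,U,\mathcal I)$, takes a positive multiple $g$ of $f$, a rate $a>0$, prices $p\in\mathbb R_+^V$, a set $U\subseteq V$ and a $k$-system $\mathcal I$. It starts from $S=\emptyset$. Among the $v\in U\setminus S$ with $S+v\in\mathcal I$, it repeatedly inserts one of largest *surplus* $a\,g(v\mid S)-p(v)$, as long as this surplus is positive. It returns $S$ and the marginal gains $w$ of $g$.

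**Lemma 1.** *Let $c=(k+1)/k$. The output of* GREEDY *has $p(v)<a\,w(v)$ for all $v\in S$. For every $O\in\mathcal I$ with $O\subseteq U$,*

$$
a\,g(O)-p(O)\le k\big(c\,a\,w(S)-p(S)\big).
$$

The second procedure starts with empty blocks. It repeatedly makes the feasible insertion of an unused element into a block that has the largest gain in $f$, as long as this gain is positive. Let $W=(W_1,\dots,W_m)$ be the resulting packing. Let $u(v)$ be the gain of $v$, with $u(v)=0$ for unused elements.

**Lemma 2.** *Every packing $O$ satisfies $\sum_i f(O_i)\le(k+2)\,u(V)$.*

If $u(V)=0$, then all four terms of Eq. (1) vanish on every packing. We assume from now on that $u(V)>0$.

## 4. Robust Optimization

Fix parameters $\sigma\ge1$ and $s\in(1,2]$, to be chosen in the proof of Theorem 1, and put

$$
r=cs+\frac{(1+\sigma)s}{s-1},\qquad \rho=(k+1)s+r,\qquad \omega=(k+2)\,s\left(1+\frac1\sigma\right).
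\tag{4}
$$

We will lose a factor $\rho$ on the worst block and a factor $\omega$ on the average block.

### 4.1. Profiles

A *profile* consists of targets $t\in\mathbb R_+^m$ and a set $L\subseteq V$ of *large* elements. Block $i$ is *active* if $t_i>0$. For an active block, define

$$
f_i=\frac{\rho f}{t_i},\qquad
L_i=\{v\in L:\{v\}\in\mathcal I_i,\ f_i(v)\ge\sigma\},\qquad
U_i=\{v\in V\setminus L: f_i(v)\le\sigma\}.
$$

A packing $O$ *certifies* the profile if every active block $i$ satisfies one of the following:

- $O_i\cap L_i\ne\emptyset$;
- $O_i\subseteq U_i$ and $f(O_i)\ge t_i$.

By Eq. (2), both robust terms are controlled by the two smallest block values. Two target levels therefore suffice.

**Lemma 3.** *For $\varepsilon\in(0,1)$, one can list $\mathrm{poly}(n,m,1/\varepsilon)$ profiles with the following property. Every packing $O$, with two smallest block values $\nu_1\le\nu_2$, certifies a listed profile in which one target is at least $(1-\varepsilon)\nu_1$ and all the others are at least $(1-\varepsilon)\nu_2$.*

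### 4.2. The Auction

Algorithm 1 seeks disjoint independent sets with $f_i(A_i)\ge1$. A block either holds one large element or places a *bid* on a set of small elements.

Bids are numbered $1,2,\dots$ in order of creation. Bid $h$ has an owner, a rate $a_h$, a set $S_h$ and weights $w_h$. It is *open* when created and may later be *closed* permanently. Each $v\notin L$ carries a mark $\mu(v)$, and bid $h$ *holds* the set $H_h=\{v:\mu(v)=h\}$. A bid may raise prices throughout $S_h$, but it takes elements only as it needs them.

A block is *served* if it holds a large element or owns an open bid.

> **Algorithm 1.** Input: a profile $(t,L)$ and prices $p_0\ge0$ that vanish on $L$.
>
> Set $p=p_0$, set all marks to $0$, and give each active block the budget $b_i=1$.
>
> While some active block $i$ is not served, perform the first applicable step.
>
> 1. If some $v\in L_i$ has $p(v)<b_i$, set $p(v)=b_i$ and give $v$ to $i$, taking it from its holder if it has one.
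> 2. Let $a=b_i/r$ and $(S,w)=\mathrm{GREEDY}(f_i,a,p,U_i,\mathcal I_i)$. If $c\,a\,w(S)-p(S)<csa$, increase $b_i$ by $1$, and abort if now $b_i>p_0(V)+m+1$.
> 3. Otherwise, open a bid $(a,S,w)$ owned by $i$. Raise the prices on $S$ by a total of exactly $csa$, keeping $p(v)\le c\,a\,w(v)$ for each $v\in S$. Then, while some open bid $h$ has $w_h(H_h)<1$:
>    - if some $v\in S_h$ has $\mu(v)<h$, set $\mu(v)=h$;
>    - if there is no such $v$, close $h$.
>
> For each active $i$, return as $A_i$ its large element or the set held by its open bid.

The price increase in Step 3 is possible because the gaps $c\,a\,w(v)-p(v)$ are positive by Lemma 1 and sum to at least $csa$. They can be filled one at a time.

Let $a_{\rm op}$ and $a_{\rm cl}$ be the sums of the rates of the open and closed bids. Let $M=\{v\notin L:\mu(v)>0\}$ be the set of small elements that have ever been taken.

**Lemma 4.** *After every iteration of the main loop,*

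$$
c(s-1)\,a_{\rm cl}+p_0(M)\le(1+\sigma)\,a_{\rm op},
\tag{5}
$$

*and consequently*

$$
p(V)+\frac{s}{s-1}\,p_0(M)\le p_0(V)+\sum_{i\ \mathrm{served}}b_i .
\tag{6}
$$

So the budgets of the served blocks cover all price increases. On the other hand, a certifying packing forces the total price to be nearly the sum of *all* budgets. An unserved block therefore cannot have a large budget.

**Lemma 5.** *Algorithm 1 stops in time polynomial in $n$, $m$, $r$ and $p_0(V)$. If some packing certifies the profile, the algorithm does not abort. In that case it returns disjoint sets $A_i\in\mathcal I_i$ with $f(A_i)\ge t_i/\rho$ for all active $i$, and*

$$
p_0(M)\le(1-1/s)\big(p_0(V)+m\big).
\tag{7}
$$

### 4.3. The Mixed Robust/Average Case

Returning the better of $W$ and the auction's output would add their approximation factors and lose the optimal leading constant. We instead protect $W$ through the starting prices, and then combine the two solutions.

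> **Algorithm 2.** Input: a profile $(t,L)$ and $\varepsilon\in(0,1)$.
>
> 1. Run Algorithm 1 with $p_0(v)=\dfrac m\varepsilon\cdot\dfrac{u(v)}{u(V)}$ for $v\notin L$. If it aborts, discard the profile.
> 2. Start with $J=\emptyset$, and maintain $R_i=W_i\setminus\bigcup_{j\in J}A_j$ for all $i\in[m]$. While some $i\notin J$ has $u(R_i)<t_i/\rho$, add $i$ to $J$.
> 3. Return $B_i=A_i$ for $i\in J$, and $B_i=R_i$ for $i\notin J$.

**Lemma 6.** *On a certified profile, Algorithm 2 returns a packing $B$ with $f(B_i)\ge t_i/\rho$ for all $i$. Moreover, for every packing $O$,*

$$
\sum_i f(B_i)\ge\frac{1-\varepsilon}{\omega}\sum_i f(O_i).
$$

Running Algorithm 2 on every profile of Lemma 3 gives the main result.

**Theorem 1.** *Let $f$ be normalized, monotone and submodular. Let each block have its own $k$-system and each element its own capacity, and let the interactions satisfy Eq. (2). For $\varepsilon\in(0,1)$, a deterministic algorithm computes, in time $\mathrm{poly}(n,m,k,1/\varepsilon)$, a list of feasible groupings that does not depend on $\lambda_1,\dots,\lambda_4$. For every feasible $\pi^*$, a single grouping on the list attains*

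- *at least $(1-\varepsilon)/\rho_k$ times each quality term of $\pi^*$, and*
- *at least $(1-\varepsilon)/(2\rho_k)$ times each diversity term of $\pi^*$.*

*In particular, the best grouping $\hat\pi$ on the list satisfies*

$$
F(\hat\pi)\ \ge\ \frac{1-\varepsilon}{\rho_k}\,\max_{\pi^*\ \mathrm{feasible}}\Big(Q(\pi^*)+\tfrac12D(\pi^*)\Big)\ \ge\ \frac{1-\varepsilon}{2\rho_k}\,\mathrm{OPT}.
$$

Diversity can also be measured by a second normalized monotone submodular function $f'$, with Eq. (2) holding for $f'$. Running the algorithm once for $f$ and once for $f'$ gives value at least $\frac{1-\varepsilon}{\rho_k}\max\{Q(\pi^*),D(\pi^*)/2\}\ge\frac{1-\varepsilon}{3\rho_k}F(\pi^*)$.

## 5. Hardness

The factor $2$ on the diversity terms comes from the crude estimate in Eq. (2). It is nevertheless asymptotically necessary. We prove this by combining the standard device of hiding a large independent set with the polynomial set systems of Nisan & Wigderson (1994).

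**Theorem 2.** *Fix $k\ge2$ and $\delta>0$. Consider randomized algorithms for block-specific $k$-systems that make $\mathrm{poly}(n,m)$ oracle queries and return a feasible grouping. Even for a coverage function $f$, unit capacities and union interactions, no such algorithm guarantees*

1. *$\mathbb E[F]\ge\big(\frac1k+\delta\big)\mathrm{OPT}$ for $\lambda=(1,0,0,0)$, or*
2. *$\mathbb E[F]\ge\big(\frac1{2k-1}+\delta\big)\mathrm{OPT}$ for $\lambda=(0,0,1,0)$.*

One may also want every element to be used. If capacities are $1$ and the block constraints are size limits summing to at least $n$, every packing extends to a partition. With union interactions, this extension does not decrease $F$, so Theorem 1 applies to partitions. For general block-specific matroids, no such guarantee is possible.

**Proposition 1.** *Suppose that the blocks must cover $V$. Unless* P = NP, *no polynomial-time algorithm achieves a positive approximation ratio for $\min_i f(A_i)$. This holds even if $f$ is modular with $0/1$ weights and each block has one transversal matroid.*

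## 6. Conclusions

For union interactions, element capacities and block-specific $k$-systems, the best polynomial-time approximation factor for Eq. (1) in the oracle model is $(2+o(1))k$. Without the diversity terms, it is $(1+o(1))k$.

Our guarantee uses the shared function $f$ and the form of the constraints, so it does not replace bi-criterion results for arbitrary families of submodular functions. It also does not cover symmetric differences of overlapping blocks. We do not claim that $\rho_1$ is optimal. Finally, Theorem 2 concerns general $k$-systems. For intersections of $k$ matroids, a single block admits the factor $k/2+o(k)$ (Singer & Thiery, 2026), and we leave open whether this improvement carries over.

## References

- Bamas, É., Garg, P., and Rohwedder, L. The submodular Santa Claus problem in the restricted assignment case. *ICALP*, 2021. arXiv:2011.06939.
- Bansal, N. and Sviridenko, M. The Santa Claus problem. *STOC*, 2006.
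- Boehmer, K. Submodular max-min allocation under identical valuations. arXiv:2604.12417, 2026.
- Chakrabarti, A. and Kale, S. Submodular maximization meets streaming: matchings, matroids, and more. *Mathematical Programming*, 2015.
- *Constant-factor approximation for generalized max-min degree arborescence in quasi-polynomial time.* arXiv:2612.27203, 2026.
- Cotter, A., Milani Fard, M., You, S., Gupta, M., and Bilmes, J. Constrained interacting submodular groupings. *ICML*, PMLR 80:1068–1077, 2018.
- Davies, S., Rothvoss, T., and Zhang, Y. A tale of Santa Claus, hypergraphs and matroids. *SODA*, 2020.
- Demange, G., Gale, D., and Sotomayor, M. Multi-item auctions. *Journal of Political Economy*, 1986.
- Feldman, M., Gravin, N., and Lucier, B. Combinatorial auctions via posted prices. *SODA*, 2015.
- Fisher, M. L., Nemhauser, G. L., and Wolsey, L. A. An analysis of approximations for maximizing submodular set functions II. *Mathematical Programming Study*, 1978.
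- Krause, A., McMahan, H. B., Guestrin, C., and Gupta, A. Robust submodular observation selection. *JMLR*, 2008.
- Nisan, N. and Wigderson, A. Hardness vs randomness. *JCSS*, 1994.
- Singer, N. and Thiery, T. Submodular maximization over many matroids via ordered local search. arXiv:2607.00843, 2026.
- Wang, S., Zhou, T., Lavania, C., and Bilmes, J. Constrained robust submodular partitioning. *NeurIPS*, 2021.
- Wei, K., Iyer, R., Wang, S., Bai, W., and Bilmes, J. Mixed robust/average submodular partitioning: fast algorithms, guarantees, and applications. *NIPS*, 2015.

*Table 1. Notation.*

| Symbol | Meaning |
|---|---|
| $\mathcal I_i,\ \kappa_v$ | Constraint of block $i$; capacity of element $v$ |
| $W,\ u$ | Greedy packing and its marginal gains |
| $c$ | $(k+1)/k$ |
| $\sigma,s,r,\rho,\omega$ | Parameters in Eq. (4) |
| $t_i,\ f_i$ | Target of block $i$; the rescaled function $\rho f/t_i$ |
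| $L_i,\ U_i$ | Large and small elements available to block $i$ |
| $p_0,\ p,\ b_i$ | Starting prices, current prices, budget of block $i$ |
| $a_h,S_h,w_h,H_h$ | Rate, set, weights and holdings of bid $h$ |
| $\mu,\ M$ | Marks; elements with a positive mark |

## A. Proofs

We use the following property of a $k$-system $\mathcal I$:

$$
\text{if } S,X\in\mathcal I \text{ and } S+v\notin\mathcal I\text{ for all }v\in X,\text{ then }|X|\le k|S|.
\tag{8}
$$

Indeed, $S$ is a maximal independent subset of $S\cup X$, and $X$ extends to another.

**Proof of Lemma 1.** The first claim holds because inserted elements have positive surplus.

By submodularity and down-closure, the surpluses of the inserted elements are non-increasing. For $z>0$, let $S^z$ be the prefix of $S$ inserted with surplus at least $z$, and let

$$
X^z=\{o\in O\setminus S: a\,g(o\mid S)-p(o)\ge z\}.
$$

No $o\in X^z$ has $S^z+o\in\mathcal I$, since otherwise the procedure would extend $S^z$ by another element of surplus at least $z$. By Eq. (8), $|X^z|\le k|S^z|$. Integrating over $z>0$ gives

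$$
\sum_{o\in O\setminus S}\big(a\,g(o\mid S)-p(o)\big)\le k\big(a\,w(S)-p(S)\big).
$$

Now $g(O)\le w(S)+\sum_{o\in O\setminus S}g(o\mid S)$ and $p\ge0$. Hence $a\,g(O)-p(O)\le(k+1)a\,w(S)-k\,p(S)$, which is the second claim. □

**Proof of Lemma 2.** The gains are non-increasing along the run. For $z>0$, let $W^z$ be the packing formed by the insertions of gain at least $z$, and let $N_z$ be their number.

Consider $o\in O_i$ with $f(o\mid W_i)\ge z$. By the greedy rule, either $o$ is already used in $W^z$, or $W_i^z+o\notin\mathcal I_i$. The sets $O_i$ are disjoint, so the first case occurs at most $N_z$ times in total. By Eq. (8), the second occurs at most $k|W_i^z|$ times for block $i$. Integrating over $z$,

$$
\sum_i\sum_{o\in O_i}f(o\mid W_i)\le(k+1)\,u(V).
$$

The claim follows from $f(O_i)\le f(W_i)+\sum_{o\in O_i}f(o\mid W_i)$ and $\sum_i f(W_i)=u(V)$. □

**Proof of Lemma 3.** Let

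$$
\Gamma=\{0\}\cup\big\{n f(v)(1-\varepsilon)^j: v\in V,\ j=0,\dots,\lceil\varepsilon^{-1}\ln n\rceil\big\}.
$$

If $v$ is the best singleton of a nonempty set $X$, then $f(v)\le f(X)\le nf(v)$. Rounding any value of $f$ down to $\Gamma$ therefore retains at least a $1-\varepsilon$ fraction of it.

For each $i_0\in[m]$, each $\tau_1\le\tau_2$ in $\Gamma$, and each $Y\subseteq V$ with $|Y|\le1$, list the profile

$$
t_{i_0}=\tau_1,\qquad t_i=\tau_2\ \ (i\ne i_0),\qquad L=Y\cup\{v:\rho f(v)>\sigma\tau_2\}.
$$

Given $O$, let $i_0$ be a block of least value, and obtain $\tau_1,\tau_2$ by rounding $\nu_1,\nu_2$ down to $\Gamma$. Then $f(O_i)\ge t_i$ for all $i$. If some $v\in O_{i_0}$ has $\rho f(v)>\sigma\tau_1$, take $Y=\{v\}$. Otherwise take $Y=\emptyset$.

Suppose that $i_0$ is active. In the first case, $v\in L_{i_0}$. In the second, every $v\in O_{i_0}$ has $\rho f(v)\le\sigma\tau_1\le\sigma\tau_2$, so $O_{i_0}\subseteq U_{i_0}$.

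Now let $i\ne i_0$ be active. If $O_i$ contains an element with $\rho f(v)>\sigma\tau_2$, that element is in $L_i$. Otherwise $O_i\subseteq U_i$, because $O_i$ is disjoint from $Y\subseteq O_{i_0}$. □

**Proof of Lemma 4.** Prices and marks never decrease, and $H_h\subseteq S_h$ always holds. We record two facts.

(a) Every bid has $w_h(H_h)\le1+\sigma$. It takes an element only while $w_h(H_h)<1$, and each weight is at most $\sigma$ by Eq. (3) and the definition of $U_i$.

(b) A closed bid has $w_h(H_h)<1$, and $\mu(v)\ge h$ for all $v\in S_h$. Both statements hold when it is closed, and remain true afterwards.

Let $d(v)$ be the total increase in $p(v)$ made by the bids that are now closed. By (b), $d$ vanishes outside $M$, so $d(M)=cs\,a_{\rm cl}$.

Fix $v\in M$ and let $h=\mu(v)$. By (b), every closed bid that raised $p(v)$ has index at most $h$. There are two cases.

- If $h$ is closed, then $p_0(v)+d(v)$ is at most the price of $v$ just after bid $h$ raised prices. By Step 3, that price is at most $c\,a_hw_h(v)$.
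- If $h$ is open, all these indices are smaller than $h$. Then $p_0(v)+d(v)$ is at most the price of $v$ just before bid $h$ raised prices. By Lemma 1, that price is less than $a_hw_h(v)$.

The sets $H_h$ partition $M$. Summing over $v\in M$ and using (a) and (b),

$$
p_0(M)+cs\,a_{\rm cl}\le\sum_{h\ \rm closed}c\,a_hw_h(H_h)+\sum_{h\ \rm open}a_hw_h(H_h)\le c\,a_{\rm cl}+(1+\sigma)a_{\rm op}.
$$

This is Eq. (5). Combining it with the definition of $r$ gives

$$
p(V\setminus L)-p_0(V)=cs\,(a_{\rm op}+a_{\rm cl})\le r\,a_{\rm op}-\frac{s}{s-1}\,p_0(M).
\tag{9}
$$

A block is selected only when it is unserved. Each served block thus has exactly one large element or exactly one open bid, and its budget has not changed since it acquired it. It follows that $r\,a_{\rm op}$ is the total budget of the owners of open bids. Also, every large element of positive price has a holder, whose budget equals that price. So $p(L)$ is the total budget of the other served blocks. Adding $p(L)$ to Eq. (9) proves Eq. (6). □

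**Proof of Lemma 5.** *Running time.* Until an abort, all budgets are at most $\bar b=p_0(V)+m+1$. Step 2 therefore increases a budget at most $m\bar b$ times. Prices on $L$ are integers bounded by $\bar b$, so Step 1 occurs at most $n\bar b$ times.

Each pass through the inner loop of Step 3 increases a mark or closes a bid. Thus this loop terminates, and the first $T$ bids cause at most $(n+1)T$ passes in total. By Eq. (9), $cs(a_{\rm op}+a_{\rm cl})\le r\,a_{\rm op}\le m\bar b$. Every rate is at least $1/r$, so there are at most $rm\bar b$ bids.

*Correctness.* Let $O$ certify the profile. We claim that

$$
p(O_i)\ge b_i-1\qquad\text{for every active }i
\tag{10}
$$

throughout the run. This holds initially. Since prices never decrease, it suffices to check the moment when Step 2 increases $b_i$ from $b$ to $b+1$.

If $O_i$ meets $L_i$, then $p(O_i)\ge b$ because Step 1 did not apply. Otherwise $O_i\subseteq U_i$ and $f_i(O_i)\ge\rho$. Lemma 1 and the test in Step 2 then give

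$$
a\rho-p(O_i)\le k\big(c\,a\,w(S)-p(S)\big)<kcsa=(k+1)sa.
$$

By Eq. (4), $p(O_i)>ra=b$. This proves Eq. (10).

The sets $O_i$ are disjoint, so $p(V)\ge\sum_{i\ \rm active}(b_i-1)$. Substituting into Eq. (6),

$$
\sum_{i\ \text{active, unserved}}(b_i-1)+\frac{s}{s-1}\,p_0(M)\le p_0(V)+m.
$$

A block whose budget has just increased is unserved. Its budget is therefore at most $\bar b$, and the algorithm does not abort. The same inequality gives Eq. (7).

At termination all active blocks are served, and the sets $A_i$ are disjoint by construction. A large element held by $i$ is independent and has $f_i$-value at least $\sigma\ge1$. If $i$ owns the open bid $h$, then $H_h\subseteq S_h\in\mathcal I_i$, and Eq. (3) gives $f_i(H_h)\ge w_h(H_h)\ge1$. □

**Proof of Lemma 6.** Only active blocks enter $J$. At the end, the sets $R_i$ for $i\in[m]$ and $A_i$ for $i\in J$ are pairwise disjoint and cover the support of $u$. Since $R_i\subseteq W_i$, the output $B$ is a packing. The bound $f(B_i)\ge t_i/\rho$ follows from Lemma 5 for $i\in J$, and from $f(R_i)\ge u(R_i)$ for $i\notin J$.

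We have $p_0(V)\le m/\varepsilon$, so Eq. (7) gives $u(M)\le(1-1/s)(1+\varepsilon)u(V)$. As $s\le2$,

$$
u(V)-u(M)\ge\frac{1-\varepsilon(s-1)}{s}\,u(V)\ge\frac{1-\varepsilon}{s}\,u(V).
\tag{11}
$$

Each $A_i\setminus L$ is contained in $M$, and hence

$$
u(V)-u(M)\le\sum_{i\notin J}u(R_i)+\sum_{i\in J}\big(u(R_i)+u(A_i\cap L)\big).
\tag{12}
$$

The sets $R_i$ only shrink, so $u(R_i)<t_i/\rho$ still holds for each $i\in J$. We bound the term of block $i$ in Eq. (12) in three cases.

- If $i\notin J$, it is at most $f(R_i)=f(B_i)$.
- If $i\in J$ and $A_i\cap L=\emptyset$, it is less than $t_i/\rho\le f(B_i)$.
- If $i\in J$ and $A_i=\{v\}\subseteq L_i$, then $u(v)\le f(v)$ and $t_i/\rho\le f(v)/\sigma$. The term is at most $(1+1/\sigma)f(B_i)$.

Eqs. (11) and (12) now give $(1+1/\sigma)\sum_i f(B_i)\ge(1-\varepsilon)u(V)/s$. Lemma 2 completes the proof. □

**Proof of Theorem 1.** By Section 2.3, we may assume unit capacities. Choose

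$$
\sigma=k^{1/3},\qquad x=\frac{k+1}{\sqrt k},\qquad y=\sqrt{1+\sigma},\qquad s=1+\frac yx .
$$

Since $y^2<k+2<x^2$, we have $s\in(1,2)$. Using $k+1+c=x^2$ in Eq. (4),

$$
\rho=x^2s+\frac{y^2s}{s-1}=(x+y)^2=\rho_k .
$$

We next check that $\omega\le\rho$. As $\rho=x^2s^2$, this is equivalent to

$$
(k+2)(1+1/\sigma)\le x^2+xy.
$$

For $k=1$, it reads $6\le4+2\sqrt2$. For $k=2$, the left side is below $7.2$ and the right side is above $7.5$. For $k\ge3$, we have $\sigma^2y^2=k+k^{2/3}\ge k+2$ and $x^2\ge k+2$. Hence $xy\ge(k+2)/\sigma$, and the inequality follows.

Run Algorithm 2 on every profile of Lemma 3 and list the outputs. We have $r\le\rho_k=O(k)$ and $p_0(V)\le m/\varepsilon$, so the total time is polynomial by Lemma 5. (If rational parameters are wanted, $\sigma$ and $s$ can be replaced by nearby rationals, with the change in $\rho$ and $\omega$ absorbed into $\varepsilon$.)

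Let $\pi^*=O$ have two smallest block values $\nu_1\le\nu_2$. Let $B$ be the output on the profile that Lemma 3 provides for $O$, and put $\theta=(1-\varepsilon)/\rho_k$. By Lemma 6,

$$
\min_i f(B_i)\ge\theta\nu_1,\qquad
\sum_i f(B_i)\ge\theta\sum_i f(O_i),\qquad
f(B_i)+f(B_j)\ge\theta(\nu_1+\nu_2)\quad(i\ne j).
$$

The first two inequalities are the claims for the quality terms. The third, with Eq. (2), gives

$$
\min_{i<j}F_{i,j}(B_i,B_j)\ge\frac\theta2(\nu_1+\nu_2)\ge\frac\theta2\min_{i<j}F_{i,j}(O_i,O_j).
$$

Finally, summing Eq. (2) over all pairs,

$$
\sum_{i<j}F_{i,j}(B_i,B_j)\ge\frac{m-1}{2}\sum_i f(B_i)\ge\frac\theta2(m-1)\sum_i f(O_i)\ge\frac\theta2\sum_{i<j}F_{i,j}(O_i,O_j).\qquad\square
$$

**Proof of Theorem 2.** Fix an algorithm and an integer $d\ge1$ such that it makes at most $(n+m)^d$ queries. Choose a prime $q>(kd+1)^d$ and a set $X\subseteq\mathbb F_q$ of size $kd$. Call the members of $X\times\mathbb F_q$ *colors*.

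There is one block for each polynomial $\phi$ over $\mathbb F_q$ of degree at most $d$, so $m=q^{d+1}$. The sets $C_\phi=\{(\xi,\phi(\xi)):\xi\in X\}$ have size $kd$, and any two share at most $d$ colors. For a large integer $N$, let

$$
V=\{(\phi,z,j): \deg\phi\le d,\ z\in C_\phi,\ j\in[N]\},
$$

and let $f(A)$ be the number of distinct colors $z$ occurring in $A$.

Draw indices $j_{\phi,z}\in[N]$ independently and uniformly, and set

$$
O_\phi=\{(\phi,z,j_{\phi,z}):z\in C_\phi\},\qquad
\mathcal I_\phi=\{A\subseteq V:|A|\le d\}\cup2^{O_\phi}.
$$

A set of size at most $d$ is independent. In a larger set, every maximal independent subset has size between $d$ and $kd$. So $\mathcal I_\phi$ is a $k$-system.

The sets $O_\phi$ form a packing in which each block has value $kd$ and each union of two blocks has value at least $(2k-1)d$.

In contrast, consider a grouping whose blocks all have size at most $d$. Its worst block has value at most $d$. The number of sets of at most $d$ colors is at most

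$$
(kdq+1)^d\le(kd+1)^dq^d<m.
$$

Two blocks therefore have the same set of colors, and the worst union also has value at most $d$.

Fix the algorithm's random choices, and run it on the reference instance with the same $f$ in which exactly the sets of size at most $d$ are independent. All blocks of its output have size at most $d$, and its queries do not depend on the indices $j_{\phi,z}$.

The run on the true instance is identical unless one of these queries, made to some $\mathcal I_\phi$, is a subset of $O_\phi$ of size greater than $d$. For each query, this has probability at most $N^{-(d+1)}$. Since $m$ is fixed and $n=mkdN$, the two runs differ with probability at most $(n+m)^dN^{-(d+1)}=O(1/N)$.

Averaged over the instances, the expected ratio to the optimum is thus at most $1/k+O(1/N)$ in Part 1, and at most $1/(2k-1)+O(1/N)$ in Part 2. For large $N$, some instance violates the claimed guarantee. □

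**Proof of Proposition 1.** We reduce from SAT. For a variable with $e\ge1$ occurrences, create elements $v_1,\dots,v_{2e}$ and $2e$ slots, where slot $j$ accepts $v_j$ and $v_{j+1}$ (indices modulo $2e$). Give $v_j$ weight $1$ if $j$ is odd, and weight $0$ otherwise.

This cycle has exactly two perfect matchings. In one, which we read as *true*, exactly the odd slots receive weight $1$. In the other, exactly the even slots do.

Create a block for each clause. Assign distinct odd slots to the positive occurrences of the variable, and distinct even slots to its negative occurrences. Each such slot belongs to the block of the corresponding clause. One more block owns all remaining slots, together with a private slot that accepts only a private element of weight $1$. A set is independent for a block if it can be matched into that block's slots, and $f$ is total weight.

There are as many slots as elements. The feasible covers are therefore exactly the partitions induced by perfect matchings, that is, by truth assignments. Every block has positive value if and only if the assignment satisfies every clause. A positive approximation ratio would thus decide satisfiability. □
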